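\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\ran}{ran}

\title{Near-best block-sparse Tensor Train Regression from almost linearly many Samples of a randomly tilted Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block-sparse tensor train of degree $g$ and bounded block size in $d$ variables has $O(d)$ parameters, but the standard sample bounds for computing one grow like $d^g$.
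We close this gap up to logarithmic factors for fixed $g$, provided that the sampling measure is a light-tailed product measure with a small, known, random exponential tilt.
For an arbitrary normalized square integrable function, a polynomial-time algorithm then matches the error of the best block-sparse tensor train up to an additive $\varepsilon$.
The sample size is almost linear in $d$ and polynomial in the block size, in $1/\varepsilon$ and in the inverse size of the tilt.
The error is measured in the tilted norm and the output may have larger blocks.
Without the tilt the task is at least as hard as learning sparse parities with noise.
\end{abstract}

\section{Introduction}

Regression with low-rank tensors is attractive because the number of unknowns grows only linearly with the number $d$ of variables.
One would like the number of samples to grow at the same rate, and one would like an algorithm that provably finds a good approximation.
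The standard theory of least squares provides neither.
Its bounds involve a variation constant which is as large for a tensor format as for the surrounding linear space~\cite{EST,Tru}.

G\"otte, Schneider and Trunschke~\cite{GST} therefore shrink the surrounding space to the polynomials of total degree at most $g$.
They represent each homogeneous component by a block-sparse tensor train~\cite{SPV,BGP} with blocks of size at most $\rho$.
The resulting set $S^d_{g,\rho}$ has $O(d\rho^2)$ parameters for fixed $g$ and performs well in experiments.
However, their bound on the variation constant is still of order $d^g$, and their alternating least-squares (ALS) method has no global guarantee.

In this work we show that almost linearly many samples suffice for an efficient algorithm once the sampling measure is slightly perturbed.
We multiply a light-tailed product measure, such as the uniform or the Gaussian one, by a factor proportional to $e^{a\cdot x}$.
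The vector $a$ is drawn once from $[-\sigma,\sigma]^d$ and is known to the algorithm.
The sought function $f$ is fixed beforehand and normalized, but otherwise arbitrary.
From
\[
 C\,d\,\Big(\frac{\rho\log d}{\sigma\varepsilon\delta}\Big)^{\kappa}
\]
independent samples we compute a block-sparse polynomial whose squared error in the tilted norm exceeds that of the best element of $S^d_{g,\rho}$ by at most $\varepsilon$.
This holds with probability $1-\delta$ over the tilt and the samples (Theorem~\ref{thm:main}).
Here $\kappa=2^{O(g)}$, the constant $C$ depends on $g$ and the base measure, and the blocks of the output may be larger than $\rho$.
No incoherence, spectral gap or initial guess is required.

The reason is a relation between consecutive homogeneous components of $f$.
The component of degree $m$ is the derivative of the component of degree $m-1$ with respect to the tilt.
If the latter had constant low rank, its derivative would be a tangent vector of a low-rank manifold.
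For arbitrary $f$ there is no such manifold, and the singular values may decay slowly.
Our main step shows that the conclusion survives for most tilts, as long as it is only tested against low-rank tensors (Theorem~\ref{thm:structure}).
Each degree thus determines a small linear space in which to look for the next one.
The non-convex problem becomes a sequence of $g$ matrix estimation problems.

Learning under a randomly perturbed product measure is the smoothed analysis of Kalai and Teng~\cite{KT} and of Kalai, Samorodnitsky and Teng~\cite{KST}.
They find the large Fourier coefficients of a function on the Boolean cube by raising the degree one step at a time, and we take this strategy from them.
Cornacchia, Mikulincer and Mossel~\cite{CMM} use random shifts to learn single-index models and juntas.
Without a perturbation there are efficient algorithms for targets that are exactly sparse polynomials~\cite{APVZ} or non-degenerate polynomials of a few Gaussian directions~\cite{CM}.
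These classes do not cover tensor trains.
For even $g$, the polynomial $(x_1^2+\dots+x_d^2)^{g/2}$ has rank $g/2+1$, yet it has on the order of $d^{g/2}$ monomials and depends on all $d$ directions.
For tensor networks, the bounds of Michel and Nouy~\cite{MN} scale with the number of parameters but presuppose a global minimizer.
Those of~\cite{TNE} rely on weighted sparsity.
The agnostic learners for matrix product states~\cite{BBK,PC} need copies of a quantum state.
To our knowledge, no guarantee of the above kind was available for independent point samples.

Section~\ref{sec:notation} fixes the setting and states the main theorem.
Section~\ref{sec:theory} proves the relation between consecutive degrees, and Section~\ref{sec:method} turns it into an algorithm.
Section~\ref{sec:lower} discusses why the factor $d$ and the tilt are needed.

\section{Notation}\label{sec:notation}

Fix $d\ge2$, $g\ge1$ and a probability measure $\mu$ on $\R$ with infinite support and $\int e^{4|x|}\,d\mu<\infty$.
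The letter $C$ denotes constants that depend only on $\mu$ and $g$.
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the spectral norm.

\subsection{Tensors and ranks}

For $S\subseteq[d]=\{1,\dots,d\}$ let $\cF_S=(\R^{g+1})^{\otimes S}$, with standard basis $e_\alpha$, $\alpha\in\{0,\dots,g\}^S$.
The degree of $e_\alpha$ is $|\alpha|=\sum_k\alpha_k$.
A tensor is \emph{homogeneous} if it is supported on a single degree.
For $m\le g$, the space $\cH_m\subseteq\cF_{[d]}$ consists of the homogeneous tensors of degree $m$.
Operators on $\cF_S$ are extended by the identity to further modes.

Starting from the root $[d]$, split every interval of length at least two into a left and a right child whose lengths differ by at most one.
The resulting intervals are called \emph{nodes}.
They form a tree with at most $\Lambda=1+\lceil\log_2d\rceil$ levels.
The \emph{$J$-unfolding} of a tensor is the matrix whose rows are indexed by the modes in $J$ and whose columns are indexed by the remaining modes.

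\begin{definition}
The \emph{rank} of a tensor is the largest rank of its $J$-unfoldings over all nodes $J$. For $w\in\cH_m$ we set
\[
 \|w\|_{(R)}=\max\{\langle w,v\rangle: v\in\cH_m,\ \operatorname{rank}v\le R,\ \|v\|\le1\}.
\]
\end{definition}

This is the hierarchical rank of~\cite{HK,Gra}.
We write $v_J$ for the $J$-unfolding of $v$ \emph{with the row of degree zero replaced by zeros}.
A multi-index of degree at most $g$ is nonzero on at most $g\Lambda$ nodes.
Every tensor of degree at most $g$ therefore satisfies
\begin{equation}\label{eq:count}
 \sum_J\|v_J\|^2\le g\Lambda\|v\|^2 .
\end{equation}
The same holds for $v\in\cF_S$ with the sum over the nodes $J\subseteq S$.
This inequality is what keeps factors of $d$ out of our error estimates.

\subsection{Sets of polynomials}\label{sec:sets}

Let $\cP_{g,r}$ be the set of polynomials of total degree at most $g$ whose coefficient tensor has rank at most $r$.
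The rank does not depend on the bases chosen for the individual variables.
In bases that are graded by degree, every unfolding of a homogeneous component consists of at most $g+1$ submatrices of the original unfolding.
Hence the components have rank at most $(g+1)r$.

The tensor train (TT) ranks are the ranks of the $\{1,\dots,k\}$-unfoldings.
The block sizes of~\cite{GST} are the ranks of their submatrices with prescribed row and column degree.
The set $S^d_{g,\rho}$ consists of the polynomials of degree at most $g$ whose block sizes are at most $\rho$.
Its elements have TT ranks at most $(g+1)^2\rho$.
An interval is separated from its complement by at most two bonds of the train, so
\begin{equation}\label{eq:inclusion}
 S^d_{g,\rho}\subseteq\cP_{g,r}\qquad\text{for } r=(g+1)^4\rho^2 .
\end{equation}
Conversely, block sizes never exceed TT ranks.

\subsection{Least squares with a tilted measure}

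For $|s|\le1$ let $\mu_s$ be the probability measure whose $\mu$-density is proportional to $e^{sx}$.
For $a\in[-1,1]^d$ let $\mu_a=\bigotimes_k\mu_{a_k}$, with expectation $\E_a$, inner product $\langle\cdot,\cdot\rangle_a$ and norm $\|\cdot\|_a$.
For the uniform measure the domain remains $[-1,1]^d$.
For the standard Gaussian the tilt shifts the mean by $a$.

The data are generated as follows.
First, a conditional law of a real label $y$ given $x$ is fixed, and we put $f(x)=\E[y\mid x]$.
This includes exact evaluations $y=f(x)$.
Then $a$ is drawn uniformly from $[-\sigma,\sigma]^d$, where $0<\sigma\le1$.
Finally we receive independent pairs $(x,y)$ with $x\sim\mu_a$.
The only assumption on the labels is the normalization
\begin{equation}\label{eq:normal}
 \E\, b(a)^2\le1,\qquad\text{where } b(a)^2=\E_a y^2 .
\end{equation}

We count operations in real arithmetic with exact singular value decompositions.
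The univariate orthogonal polynomials of the $\mu_{a_k}$ up to degree $g$, and their norms, are assumed to be available.

\begin{theorem}\label{thm:main}
Let $r\ge1$ and $\varepsilon,\delta\in(0,1)$.
There is an algorithm that receives $a,\sigma,r,\varepsilon,\delta$ and
\[
 M=\Big\lceil C\,d\,\Big(\frac{r\Lambda}{\sigma\varepsilon\delta}\Big)^{\kappa}\Big\rceil,\qquad \kappa=2^{O(g)},
\]
samples, and returns a polynomial $\hat f$ of degree at most $g$.
For every label law satisfying~\eqref{eq:normal}, with probability at least $1-\delta$ over $a$ and the samples,
\[
 \|f-\hat f\|_a^2\le\inf_{v\in\cP_{g,r}}\|f-v\|_a^2+\varepsilon .
\]
The algorithm uses $M^{O(1)}$ operations, with an absolute exponent.
The output has rank at most $\hat r=Cr\Lambda^2/(\varepsilon\delta)^2$ and block sizes at most $C(\Lambda\hat r)^g$.
\end{theorem}

By~\eqref{eq:inclusion} the theorem applies to the ansatz set $S^d_{g,\rho}$ for any graded polynomial dictionary.

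\section{Theoretical Foundation}\label{sec:theory}

\subsection{Differentiating with respect to the tilt}

Let $\pi_n(\cdot\,;s)$ be the monic orthogonal polynomials of $\mu_s$.
Let $\nu_n(s)$ be their squared norms and put $\beta_n=\nu_n/\nu_{n-1}$.
These are smooth positive functions of $s\in[-1,1]$, and $\nu_0=1$.
With $\pi_\alpha=\prod_k\pi_{\alpha_k}(x_k;a_k)$ and $\nu_\alpha=\prod_k\nu_{\alpha_k}(a_k)$, define
\[
 \gamma_\alpha(a)=\E_a[f\pi_\alpha]/\nu_\alpha,\qquad \gamma^{(m)}=(\gamma_\alpha)_{|\alpha|=m}.
\]
For $|\alpha|\le g+1$ we have $C^{-1}\le\nu_\alpha\le C$.
Bessel's inequality thus gives $\|\gamma^{(m)}(a)\|\le Cb(a)$ for $m\le g+1$.

We need two operators $D_k,G_k:\cH_m\to\cH_{m-1}$ which act only on the mode $k$:
\[
 (D_kv)_\alpha=\beta_{\alpha_k+1}(a_k)\,v_{\alpha+1_k},\qquad
 (G_kv)_\alpha=\frac{\alpha_k+1}{\beta_{\alpha_k+1}(a_k)}\,v_{\alpha+1_k}.
\]
Here $1_k$ is the $k$-th unit multi-index.
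They factorize the degree operator of~\cite{GST}. Directly from the definition, for $v\in\cH_m$,
\begin{equation}\label{eq:euler}
 \sum_kG_k^\T D_kv=mv,\qquad \sum_k\big(\|D_kv\|^2+\|G_kv\|^2\big)\le C\|v\|^2 .
\end{equation}
The next identity is a form of the classical Toda evolution of orthogonal polynomials.
We write $\partial_k=\partial/\partial a_k$.

\begin{lemma}\label{lem:ladder}
For $1\le m\le g$ we have $\partial_k\gamma^{(m-1)}=D_k\gamma^{(m)}$ and
\[
 \sum_k\|\partial_k\gamma^{(m-1)}\|^2+\sum_{k,l}\|\partial_k\partial_l\gamma^{(m-1)}\|^2\le Cb(a)^2 .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, the average of $\mu_a$ over $a$ dominates a positive multiple of $\mu^{\otimes d}$.
So~\eqref{eq:normal} implies $f\in L^2(\mu^{\otimes d})$.
Together with the exponential moment of $\mu$, this allows us to differentiate under the integral.

Let $\varrho_s=d\mu_s/d\mu$.
Then $\partial_s(\varrho_s\pi_n/\nu_n)=\varrho_s\psi$ for a polynomial $\psi$ of degree $n+1$ with leading coefficient $1/\nu_n$.
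For $j\le n$ the integral $\int x^j\pi_n/\nu_n\,d\mu_s$ equals $0$ or $1$, independently of $s$.
Hence $\psi$ is orthogonal to all polynomials of degree at most $n$, and $\psi=\pi_{n+1}/\nu_n$.
This proves $\partial_k\gamma_\alpha=\beta_{\alpha_k+1}(a_k)\gamma_{\alpha+1_k}$ for every $\alpha$.

Differentiating again, $\partial_l\partial_k\gamma_\alpha$ is a bounded multiple of $\gamma_{\alpha+1_k+1_l}$, plus a bounded multiple of $\gamma_{\alpha+1_k}$ if $k=l$.
Each coefficient occurs for at most $(g+1)^2$ triples $(\alpha,k,l)$, which gives the estimate.
\end{proof}

In the analysis we move the tilt along a stationary random path, in the spirit of the Maurey--Pisier argument~\cite{Pis}.
The algorithm never samples along this path.
Let $\omega:\R/4\sigma\mathbb Z\to[-\sigma,\sigma]$ be the tent map with slopes $\pm1$.
Draw $\phi\in(\R/4\sigma\mathbb Z)^d$ and $z\in\{\pm1\}^d$ uniformly and independently, and set
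\[
 a_k(t)=\omega(\phi_k+tz_k),\qquad z_k(t)=z_k\,\omega'(\phi_k+tz_k).
\]
For every $t$ the pair $(a(t),z(t))$ is uniform on $[-\sigma,\sigma]^d\times\{\pm1\}^d$.
The curve $\Gamma(t)=\gamma^{(m-1)}(a(t))$ is Lipschitz.
Its velocity is $\dot\Gamma(t)=\sum_kz_k(t)D_k\gamma^{(m)}$, evaluated at $a(t)$.

\begin{lemma}\label{lem:path}
For $0\le t\le\sigma$ we have $\E\|\dot\Gamma(0)\|^2\le C$ and $\E\|\dot\Gamma(t)-\dot\Gamma(0)\|^2\le Ct/\sigma$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:ladder} and~\eqref{eq:normal}.
For the second, expand $F(\phi)=\gamma^{(m-1)}(\omega(\phi_1),\dots,\omega(\phi_d))$ in a Fourier series with coefficients $\hat F_\xi$, $\xi\in\frac{\pi}{2\sigma}\mathbb Z^d$.
Since $\E(\xi\cdot z)^4\le3\|\xi\|^4$,
\begin{align*}
 \E\|\dot\Gamma(t)-\dot\Gamma(0)\|^2
 &=\sum_\xi\|\hat F_\xi\|^2\,\E\big[(\xi\cdot z)^2|e^{\mathrm it\xi\cdot z}-1|^2\big]\\
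 &\le4\sum_\xi\|\hat F_\xi\|^2\Big(\sum_k\xi_k^2\min\{1,t^2\xi_k^2\}+t^2\sum_{k\ne l}\xi_k^2\xi_l^2\Big).
\end{align*}
The terms with $k\ne l$ sum to $4t^2\sum_{k\neq l}\E\|\partial_k\partial_l\gamma^{(m-1)}\|^2\le Ct^2$.

For the other terms fix $k$ and all variables except $\phi_k$.
Then $\partial F/\partial\phi_k$ is piecewise smooth with at most two jumps.
Its total variation $V_k$ is at most a constant times the average over $a_k$ of $\|\partial_k\gamma^{(m-1)}\|+\|\partial_k^2\gamma^{(m-1)}\|$.
Its $j$-th Fourier coefficient has norm at most $V_k/|j|$.
Moreover, $\sum_{j\ne0}j^{-2}\min\{1,(\pi tj/2\sigma)^2\}\le Ct/\sigma$.
By Parseval's identity in the remaining variables, these terms contribute at most $C(t/\sigma)\sum_k\E V_k^2\le Ct/\sigma$.
\end{proof}

\subsection{Approximate tangent spaces}

We now attach a substitute for a tangent space to an arbitrary homogeneous tensor.
The construction applies the hierarchical SVD~\cite{Gra} in both directions of every tree edge.
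It imitates the tangent spaces of the fixed-rank manifold~\cite{UV}.

\begin{definition}\label{def:frame}
Let $u\in\cH_n$ with $n\le g$, and let $0<\tau\le1$.
From the leaves upwards, set $\tilde P_J=\Id$ for a leaf and $\tilde P_J=P_{J'}\otimes P_{J''}$ for a node with children $J',J''$.
For $J\neq[d]$ let $P_J$ be the orthogonal projector onto the span of $e_0$ and the left singular vectors of $\tilde P_Ju_J$ with singular value larger than $\tau\|u_J\|$.
Set $P_{[d]}=0$.

From the root downwards, set $Q_{[d]}=1$ on $\cF_\emptyset=\R$.
For a node $J$ with parent $I$ and sibling $S$, set $\tilde Q_J=Q_I\otimes P_S$ on $\cF_{J^c}$.
Let $Q_J$ be the orthogonal projector onto the span of $e_0$ and the right singular vectors of $u_J\tilde Q_J$ with singular value larger than $\tau\|u_J\|$.
Finally put
\[
 \Delta_J=\tilde P_J-P_J,\qquad \Delta^J=\tilde Q_J-Q_J,\qquad \Pi_u=\sum_J\Delta_J\otimes Q_J .
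\]
\end{definition}

Since $u$ is homogeneous, $u_Ju_J^\T$ and $u_J^\T u_J$ are block diagonal with respect to the degree.
By induction, all of the above operators preserve the degree.
The $P_J$ and $Q_J$ have rank at most $1+\tau^{-2}$, and $\Delta_J$ and $\Delta^J$ are orthogonal projectors.
For $J\ne[d]$,
\begin{equation}\label{eq:discard}
 \Delta_Je_0=0,\qquad\|\Delta_Ju_J\|_\op\le\tau\|u_J\|,\qquad\|u_J\Delta^J\|_\op\le\tau\|u_J\|.
\end{equation}
The ranges are nested:
\begin{equation}\label{eq:nested}
 \tilde P_J\le P_I\ \text{ if }I\subsetneq J,\qquad
 Q_J\le P_I\ \text{ if }I\cap J=\emptyset,\qquad
 Q_J\le Q_I\ \text{ if }J\subseteq I .
\end{equation}
As $\Delta_IP_I=0$, the summands of $\Pi_u$ have mutually orthogonal ranges.
So $\Pi_u$ is an orthogonal projector.

Let $E_J$ be the projector on $\cF_{J^c}$ that applies $P_S$ to every maximal node $S$ lying to the left of $J$.
Then $Q_J\le E_J$.
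For a node $S$ with left child $S'$ and right child $S''$ we have
\begin{equation}\label{eq:step}
 \Id-P_S=(\Id-P_{S'})\otimes\Id+P_{S'}\otimes(\Id-P_{S''})+\Delta_S .
\end{equation}
Applying this recursively from the root gives
\begin{equation}\label{eq:telescope}
 \Id=\sum_J\Delta_J\otimes E_J,\qquad \Id-\Pi_u=\sum_{J\ne[d]}\Delta_J\otimes(E_J-Q_J).
\end{equation}

The next lemma says that the normal part of a low-rank tensor is detected by one pair of vectors per node.
Both vectors are almost annihilated by $u$.
Furthermore, left and right vectors that belong to different tensors $u$ can be combined into a single low-rank tensor.
In the rest of this section, sums over $J$ omit the root.

\begin{lemma}\label{lem:pairs}
Let $u,v,H\in\cH_n$ with $\operatorname{rank}v\le R$ and $\|v\|\le1$, where $R\ge1$.
There are homogeneous vectors $p_J\in\cF_J$ and $q_J\in\cF_{J^c}$ of norm at most one with the following properties.
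\begin{enumerate}
\item $\langle H,(\Id-\Pi_u)v\rangle^2\le CR\Lambda\sum_J(p_J^\T H_Jq_J)^2$.
\item $\sum_J\big(\|u_J^\T p_J\|^2+\|u_Jq_J\|^2\big)\le CR\Lambda^3\tau^2\|u\|^2$.
\item Let $(p_J',q_J')$ be constructed from another triple $u',v',H'$ with the same $n$, $R$ and $\tau$.
With $R'=3\tau^{-2}+2R+4$, every $w\in\cH_n$ satisfies
\[
 \sum_J(p_J^\T w_Jq_J')^2\le g\Lambda\|w\|_{(R')}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction and first assertion.}
Since $v$ is homogeneous, $v_J$ has an SVD with homogeneous singular vectors.
Among its singular pairs $(\bar p,\bar q)$ with nonzero singular value, let $(\bar p_J,\bar q_J)$ maximize $|\bar p^\T\Delta_JH_J(E_J-Q_J)\bar q|$.
If $v_J=0$, take zero vectors. Set
\[
 p_J=\Delta_J\bar p_J,\qquad q_J=(E_J-Q_J)\bar q_J .
\]
The singular values of $v_J$ sum to at most $\sqrt R\|v_J\|$.
By~\eqref{eq:telescope} and $\Delta_Je_0=0$,
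\[
 |\langle H,(\Id-\Pi_u)v\rangle|\le\sum_J\sqrt R\,\|v_J\|\,|p_J^\T H_Jq_J| .
\]
Now apply the Cauchy--Schwarz inequality and~\eqref{eq:count}.

\emph{Second assertion.}
The bound for the $p_J$ follows from~\eqref{eq:discard} and~\eqref{eq:count}.
For $q_J$, let $[d]=J_0\supset J_1\supset\dots\supset J_h=J$ be the path from the root, and let $S_i$ be the sibling of $J_i$.
Telescoping along the path gives
\[
 \bigotimes_iP_{S_i}-Q_J=\sum_{i=1}^h\Delta^{J_i}\otimes P_{S_{i+1}}\otimes\dots\otimes P_{S_h}.
\]
We expand $E_J-\bigotimes_iP_{S_i}$ by telescoping over the siblings to the right of $J$ and then using~\eqref{eq:step}.
Together this yields
\begin{equation}\label{eq:outer}
 E_J-Q_J=\sum_{I\text{ right of }J}\Delta_I\otimes A_{I,J}+\sum_{J\subseteq I\ne[d]}\Delta^I\otimes A_{I,J},
\end{equation}
where each $A_{I,J}$ is an orthogonal projector on the remaining modes of $J^c$.

Let $V_I$ project onto the column space of $v_I$, and let $V^I$ project onto the row space of the full $I$-unfolding of $v$.
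Define tensors $Z_I,Z^I\in\cH_n$ by their $I$-unfoldings $V_I\Delta_Iu_I$ and $u_I\Delta^IV^I$.
They do not depend on $J$.
By~\eqref{eq:discard}, both have norm at most $\sqrt R\,\tau\|u_I\|$.

The vector $\bar q_J$ is a contraction of $v$ over the modes in $J$.
If $I$ lies to the right of $J$, the columns of $(\bar q_J)_I$ therefore lie in $\ran V_I$.
Thus $\Delta_I\bar q_J=\Delta_IV_I\bar q_J$ and
\[
 \|u_J(\Delta_I\otimes A_{I,J})\bar q_J\|\le\|(Z_I)_J\|\,\|(\bar q_J)_I\| .
\]
If $I\supseteq J$, then $V^I\bar q_J=\bar q_J$.
A multi-index that is nonzero on $J$ is also nonzero on $I$, so
\[
 \|u_J(\Delta^I\otimes A_{I,J})\bar q_J\|\le\|(Z^I)_J\| .
\]
There are at most $\Lambda$ terms of the second kind, and $\sum_I\|(\bar q_J)_I\|^2\le g\Lambda$.
Hence~\eqref{eq:outer} and the Cauchy--Schwarz inequality give
\[
 \|u_Jq_J\|^2\le(g+1)\Lambda\sum_{I\ne[d]}\big(\|(Z_I)_J\|^2+\|(Z^I)_J\|^2\big).
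\]
Sum over $J$ and apply~\eqref{eq:count}, first to $Z_I$ and $Z^I$ and then to $u$.

\emph{Third assertion.}
Put $c_J=p_J^\T w_Jq'_J=\langle w,p_J\otimes q_J'\rangle$ and $W=\sum_Jc_J\,p_J\otimes q_J'$.
The coefficient $c_J$ vanishes unless the degrees of $p_J$ and $q_J'$ add up to $n$, so $W\in\cH_n$.
By~\eqref{eq:count},
\[
 \|W\|^2=\sum_Jc_J\,p_J^\T W_Jq_J'\le\|c\|\sqrt{g\Lambda}\,\|W\| .
\]
If $\operatorname{rank}W\le R'$, then $\|c\|^2=\langle w,W\rangle\le\|w\|_{(R')}\sqrt{g\Lambda}\,\|c\|$, which is the claim.

To bound the rank, fix a node $I\ne[d]$ and consider the $I$-unfolding of $p_J\otimes q'_J$.
Primes refer to the second triple.
Let $\mathcal C$ and $\mathcal R$ be the column and row space of the $I$-unfolding of $v'$.
By~\eqref{eq:nested} there are four cases.
\begin{itemize}
\item If $J=I$, the unfolding has rank at most one.
\item If $J\supsetneq I$, its columns lie in $\ran P_I$.
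\item If $J\cap I=\emptyset$, its columns lie in $\ran P'_I+\mathcal C$.
Indeed $Q'_J\le P'_I$, and $E'_J$ either satisfies $E'_J\le P'_I$ or does not act on $I$.
\item If $J\subsetneq I$, its rows lie in $\ran Q'_I+E'_I\mathcal R$.
Indeed $Q'_J\le Q'_I$, and $E'_J$ is the tensor product of $E'_I$ with an operator on $\cF_{I\setminus J}$.
\end{itemize}
These spaces do not depend on $J$.
So the $I$-unfolding of $W$ has rank at most $1+3(1+\tau^{-2})+2R=R'$.
\end{proof}

\subsection{One degree locates the next}

The following inequality replaces the assumption of a spectral gap.
It says that a matrix of bounded Frobenius norm cannot be diagonalized by many pairs of unit vectors with large diagonal entries.
The vectors need not be orthogonal.

\begin{lemma}\label{lem:diagonal}
Let $A$ be a matrix and let $p^1,\dots,p^N$ and $q^1,\dots,q^N$ have norm at most one.
Then $L_{il}=(p^i)^\T Aq^l$ satisfies
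\[
 \frac1N\sum_iL_{ii}^2\le5N^{-1/4}\|A\|^2+2\sum_{i\ne l}L_{il}^2 .
\]
\end{lemma}

\begin{proof}
Let $j=\lceil N^{3/4}\rceil$.
The $j$-th singular value of a matrix is at most its Frobenius norm divided by $\sqrt j$.
The matrix $L$ is a product of three factors with Frobenius norms at most $\sqrt N$, $\|A\|$ and $\sqrt N$.
By Weyl's inequality for products, its $(3j-2)$-th singular value is at most $N\|A\|j^{-3/2}\le N^{-1/8}\|A\|$.

Let $L'$ be the off-diagonal part of $L$.
The singular values of $L-L'$ are the $|L_{ii}|$.
So all but at most $3j-3\le3N^{3/4}$ of them are bounded by $N^{-1/8}\|A\|+\|L'\|$.
The others are bounded by $\|A\|$.
\end{proof}

Fix $1\le m\le g$, numbers $R,B\ge1$ and an integer $N\ge2$. Set
\begin{equation}\label{eq:parameters}
 \eta=\sigma N^{-6},\qquad\tau=\eta/B,\qquad R'=3\tau^{-2}+4R+4 .
\end{equation}
We call $u\in\cH_{m-1}$ \emph{accurate at $a$} if $\|u\|\le B$ and $\|\gamma^{(m-1)}(a)-u\|_{(R')}\le\eta$.
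This does not require $u$ to be close to $\gamma^{(m-1)}(a)$ in the Euclidean norm.

By~\eqref{eq:euler} we have $\gamma^{(m)}=\frac1m\sum_kG_k^\T D_k\gamma^{(m)}$.
The central result of this section states that low-rank tensors hardly notice when $\Pi_u$ is inserted into this identity.

\begin{theorem}\label{thm:structure}
Assume~\eqref{eq:normal}.
With probability at least $1-\delta$ over $a$, every $u$ that is accurate at $a$ satisfies
\[
 \Big\|\gamma^{(m)}-\frac1m\sum_kG_k^\T\,\Pi_u\,D_k\gamma^{(m)}\Big\|_{(R)}\le CR\Lambda^2N^{-1/8}\delta^{-1/2}.
\]
\end{theorem}

\begin{proof}
For $z\in\{\pm1\}^d$ write $D_z=\sum_kz_kD_k$ and $G_z=\sum_kz_kG_k$. Define
\[
 X(a,z)=\sup_{u\text{ accurate at }a}\|(\Id-\Pi_u)D_z\gamma^{(m)}(a)\|_{(2R)},
\]
with $X=0$ if no $u$ is accurate.
This is a semialgebraic function of $(\gamma^{(m-1)},D_z\gamma^{(m)})$ and hence measurable.
We claim that, for uniform $a$ and $z$,
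\begin{equation}\label{eq:claim}
 \E X^2\le CR^2\Lambda^4N^{-1/4}.
\end{equation}

Fix a realization of the path from Lemma~\ref{lem:path}.
Put $t=\sigma N^{-4}$, $H=\dot\Gamma(0)$, and for $i=1,\dots,N$ put $t_i=it$ and $X_i=X(a(t_i),z(t_i))$.
If $X_i>0$, choose $u^i$ accurate at $a(t_i)$ and $v^i\in\cH_{m-1}$ of rank at most $2R$ and norm at most one such that
\[
 \langle\dot\Gamma(t_i),(\Id-\Pi_{u^i})v^i\rangle\ge X_i/2 .
\]
Let $(p^i_J,q^i_J)$ be the vectors of Lemma~\ref{lem:pairs} for the triple $u^i,v^i,\dot\Gamma(t_i)$ and the rank $2R$.
If $X_i=0$, take zero vectors.
Set $L^J_{il}=(p_J^i)^\T H_Jq_J^l$.
The first assertion of the lemma and~\eqref{eq:count} give
\begin{equation}\label{eq:diag}
 X_i^2\le CR\Lambda\Big(\sum_J(L^J_{ii})^2+\Lambda\|\dot\Gamma(t_i)-H\|^2\Big).
\end{equation}

Now let $i\ne l$ with $X_i,X_l>0$.
Write $\Gamma(t_i)=u^i+(\Gamma(t_i)-u^i)$ and test with the pairs $(p^i_J,q^l_J)$.
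We bound the first summand by the second assertion of the lemma, applied to the vectors $p^i_J$.
We bound the second summand by the third assertion.
At time $t_l$ we do the same with $u^l$ and the vectors $q^l_J$.
Since $\tau B=\eta$, we obtain
\[
 \sum_J\big((p^i_J)^\T\Gamma(s)_Jq^l_J\big)^2\le CR\Lambda^3\eta^2\qquad\text{for both }s=t_i\text{ and }s=t_l .
\]
Let $H_{il}=(\Gamma(t_i)-\Gamma(t_l))/(t_i-t_l)$.
As $\eta/t=N^{-2}$, it follows that
\begin{equation}\label{eq:offdiag}
 \sum_J(L^J_{il})^2\le CR\Lambda^3N^{-4}+C\Lambda\|H_{il}-H\|^2 .
\end{equation}
This holds trivially if $X_i=0$ or $X_l=0$.

Apply Lemma~\ref{lem:diagonal} to every $H_J$ and sum over $J$.
With~\eqref{eq:count}, \eqref{eq:diag} and~\eqref{eq:offdiag} we get
\[
 \frac1N\sum_iX_i^2\le CR^2\Lambda^4\Big(N^{-1/4}\|H\|^2+N^{-2}+\sum_{i\ne l}\|H_{il}-H\|^2+\frac1N\sum_i\|\dot\Gamma(t_i)-H\|^2\Big).
\]
This inequality no longer involves our choices, so we may take expectations.
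The tensor $H_{il}$ is an average of $\dot\Gamma$ over a subinterval of $[0,Nt]$.
By Lemma~\ref{lem:path}, $\E\|H\|^2\le C$ and each squared difference has expectation at most $CNt/\sigma=CN^{-3}$.
Every $X_i$ has the law of $X$, so~\eqref{eq:claim} follows.

By Markov's inequality, $\E_zX(a,z)^2\le CR^2\Lambda^4N^{-1/4}/\delta$ with probability at least $1-\delta$ over $a$.
Fix such an $a$, an accurate $u$, and $v\in\cH_m$ of rank at most $R$ and norm at most one.
For every node $J$, the operator $G_z$ is the sum of an operator on $\cF_J$ and one on $\cF_{J^c}$.
Hence $\operatorname{rank}G_zv\le2R$. By~\eqref{eq:euler},
\begin{align*}
 \Big\langle m\gamma^{(m)}-\sum_kG_k^\T\Pi_uD_k\gamma^{(m)},v\Big\rangle
 &=\E_z\langle(\Id-\Pi_u)D_z\gamma^{(m)},G_zv\rangle\\
 &\le\E_z\big[X(a,z)\|G_zv\|\big]\le C\big(\E_zX(a,z)^2\big)^{1/2}.\qedhere
\end{align*}
\end{proof}

\section{Method Description}\label{sec:method}

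Theorem~\ref{thm:structure} reduces degree $m$ to the $d$ vectors $\Pi_uD_k\gamma^{(m)}$.
These still contain on the order of $d^2$ unknowns.
We arrange them in a matrix and show that every low-rank tensor acts on it as a hierarchical matrix in the sense of~\cite{Hac}.
It then suffices to estimate the blocks in the spectral norm, which needs far fewer samples.

\subsection{Estimating one degree}

We use two standard inequalities.
The first~\cite{Tro} concerns a sum $Z=\sum_iZ_i$ of independent centered $n_1\times n_2$ random matrices.
With $\ell=1+\log(n_1+n_2)$ and an absolute constant $c$,
\begin{equation}\label{eq:tropp}
 \E\|Z\|_\op^2\le c\,\ell\max\{\|\E ZZ^\T\|_\op,\|\E Z^\T Z\|_\op\}+c\,\ell^2\,\E\max_i\|Z_i\|_\op^2 .
\end{equation}
The second states that polynomials $\psi$ of degree at most $g$ satisfy
\begin{equation}\label{eq:hyper}
 \|\psi\|_{L^s(\mu_a)}\le Cs^{g(g+1)}\|\psi\|_a\qquad(s\ge2).
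\end{equation}
To see this, write $\psi-\E_a\psi$ as the sum of the martingale differences
\[
 \chi_k=\sum_{j=1}^g\pi_j(x_k;a_k)\chi_{kj}(x_1,\dots,x_{k-1}),\qquad\deg\chi_{kj}<\deg\psi .
\]
Burkholder's inequality~\cite{Bur} gives $\|\sum_k\chi_k\|_{L^s}\le s(\sum_k\|\chi_k\|_{L^s}^2)^{1/2}$.
The exponential moment gives $\|\pi_j\|_{L^s}\le Cs^g$, and orthogonality gives $\sum_{k,j}\|\chi_{kj}\|_a^2\le C\|\psi\|_a^2$.
Induction on the degree proves~\eqref{eq:hyper}.

\begin{proposition}\label{prop:estimate}
There is a constant $C_0\ge1$, depending only on $\mu$ and $g$, with the following property.
Let $1\le m\le g$, $R\ge1$, $\tau\in(0,1]$ and $\theta,\delta\in(0,1)$, and put $K=g+1+\tau^{-2}$.
Fix $a$ with $b(a)^2\le1/\delta$ and any $u\in\cH_{m-1}$.
From $Cd\,(RK\Lambda/(\theta\delta))^{O(g^2)}$ samples one can compute $u^+\in\cH_m$ such that, with probability at least $1-\delta$,
\[
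 \|u^+\|\le C_0\delta^{-1/2},\qquad\Big\|u^+-\frac1m\sum_kG_k^\T\Pi_uD_k\gamma^{(m)}\Big\|_{(R)}\le\theta .
\]
\end{proposition}

\begin{proof}
\emph{The matrix.}
Choose an orthonormal basis $(\varphi_j)$ of $\ran\Pi_u\cap\cH_{m-1}$ in which each element is a product of homogeneous vectors from $\ran\Delta_J$ and $\ran Q_J$ for some node $J$.
We say that $\varphi_j$ is attached to $J$.
At most $K^3$ elements are attached to each node. Define
\[
 Y_{kj}=\langle D_k\gamma^{(m)},\varphi_j\rangle,\qquad \cA Z=\frac1m\sum_{k,j}Z_{kj}\,G_k^\T\varphi_j .
\]
The tensor to be estimated is $\cA Y$, and $\|\cA Z\|\le C\|Z\|$ by~\eqref{eq:euler}.
Moreover, $Y_{kj}=\E_a[y\psi_{kj}]$ with the known polynomials $\psi_{kj}=\sum_\alpha(D_k^\T\varphi_j)_\alpha\pi_\alpha/\nu_\alpha$.
Again by~\eqref{eq:euler},
\begin{equation}\label{eq:bessel}
 \Big\|\sum_{k,j}Z_{kj}\psi_{kj}\Big\|_a\le C\|Z\| .
\end{equation}
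Let $\bar y=y\,\mathbf 1_{|y|\le T}$ and $\bar Y_{kj}=\E_a[\bar y\psi_{kj}]$.
By duality, \eqref{eq:bessel} gives $\|\bar Y\|\le Cb(a)$.
With H\"older's inequality and~\eqref{eq:hyper} for $s=4$ it also gives
\[
 \|Y-\bar Y\|\le Cb(a)\,\mathbb P_a(|y|>T)^{1/4}\le Cb(a)^{3/2}T^{-1/2}.
\]
We take $T=C\theta^{-2}\delta^{-3/2}$, so that $\|\cA(Y-\bar Y)\|\le\theta/2$.

\emph{The blocks.}
We use two kinds of blocks.
For every node $J$, take the rows $k\in J$ and the columns attached to $J$.
For every node $I\ne[d]$, take the rows $k\in I$ and the columns attached to nodes contained in the sibling of $I$.
These blocks partition the matrix.
Indeed, if $\varphi_j$ is attached to $J$ and $k\notin J$, then $I$ must be the largest node that contains $k$ and is disjoint from $J$.
There are at most $4d$ blocks.
If $n_\lambda$ is the number of rows plus the number of columns of the block $\lambda$, then $\sum_\lambda n_\lambda\le Cd\Lambda K^3$.

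Let $v\in\cH_m$ have rank at most $R$.
We claim that every block of the matrix $(\cA^\T v)_{kj}=\langle\varphi_j,G_kv\rangle/m$ has rank at most $K^3R$.
Blocks of the first kind have at most $K^3$ columns.
For a block of the second kind, \eqref{eq:nested} lets us write $\varphi_j=\sum_{i\le K}o_i\otimes\varphi_{ji}$ with a basis $(o_i)$ of $\ran P_I$.
Also write $v=\sum_{s\le R}v_s\otimes v_s'$ with $v_s\in\cF_I$.
For $k\in I$ we get
\[
 \langle\varphi_j,G_kv\rangle=\sum_{i,s}\langle o_i,G_kv_s\rangle\langle\varphi_{ji},v_s'\rangle,
\]
which has rank at most $KR$.
Duality of the spectral and the nuclear norm on each block, followed by the Cauchy--Schwarz inequality, yields
\begin{equation}\label{eq:blocks}
 \|\cA Z\|_{(R)}^2\le CK^3R\sum_\lambda\|Z_\lambda\|_\op^2 .
\end{equation}

\emph{The estimator.}
Let $\Psi_\lambda(x)$ be the block $\lambda$ of $(\psi_{kj}(x))$.
Average $\bar y\Psi_\lambda(x)$ over a batch of $n\ge3dK^3\ge n_\lambda$ samples.
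By~\eqref{eq:bessel}, both $\E_a\Psi_\lambda\Psi_\lambda^\T$ and $\E_a\Psi_\lambda^\T\Psi_\lambda$ have spectral norm at most $Cn_\lambda$.
By~\eqref{eq:hyper} with $s=2+\log n$, the expected maximum of $\|\Psi_\lambda(x)\|^2$ over the batch is at most $Cn_\lambda^2(\log n)^{2g(g+1)}$.
So by~\eqref{eq:tropp} the root mean square spectral distance of the average from $\bar Y_\lambda$ is at most
\[
 \zeta_\lambda=CT(\log n)^{g(g+1)+1}\sqrt{n_\lambda/n}.
\]
We amplify the confidence by the usual median device~\cite{HS}.
Take $O(\log(2d/\delta))$ batches.
By the inequalities of Markov and Hoeffding, with probability at least $1-\delta$, for every $\lambda$ more than half of the averages are within $2\zeta_\lambda$ of $\bar Y_\lambda$.
For each $\lambda$, select an average that is within $4\zeta_\lambda$ of more than half of the averages, or zero if there is none.
On the above event it is within $6\zeta_\lambda$ of $\bar Y_\lambda$.
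Replace each of its singular values $s$ by $\max\{s-6\zeta_\lambda,0\}$ and call the result $\hat Y_\lambda$.
Then $\|\hat Y_\lambda-\bar Y_\lambda\|_\op\le12\zeta_\lambda$, and Weyl's inequality gives $\|\hat Y_\lambda\|\le\|\bar Y_\lambda\|$.

Set $u^+=\cA\hat Y$.
Then $\|u^+\|\le C\|\bar Y\|\le C_0\delta^{-1/2}$. By~\eqref{eq:blocks},
\[
 \|\cA(\hat Y-\bar Y)\|_{(R)}^2\le CK^6R\Lambda T^2(\log n)^{2g(g+1)+2}\,d/n .
\]
This is at most $\theta^2/4$ for some $n\le Cd\,(RK\Lambda/(\theta\delta))^{O(g^2)}$.
\end{proof}

\subsection{The complete algorithm}

The accuracies are chosen from the highest degree downwards.
With a sufficiently large constant $C_1$, depending only on $\mu$ and $g$, set
\[
 B=C_0\delta^{-1/2},\qquad\theta_g=\frac{\varepsilon\delta}{C_1},\qquad\tau_*=\frac{\theta_g}{\sqrt r\,\Lambda},\qquad R_g=(g+1)r+1+\tau_*^{-2}.
\]
For $m=g,\dots,1$ let $N_m\ge1/\theta_m$ be the smallest integer for which the bound of Theorem~\ref{thm:structure} with $R=R_m$ is at most $\theta_m/2$.
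In accordance with~\eqref{eq:parameters}, set
\[
 \theta_{m-1}=\sigma N_m^{-6},\qquad\tau_m=\theta_{m-1}/B,\qquad R_{m-1}=3\tau_m^{-2}+4R_m+4 .
\]
Then $\theta_m\le\theta_g$ and $R_m\ge R_g$ for all $m$.

\medskip
\noindent\textbf{Algorithm 1} (regression by increasing degree).
\begin{enumerate}
\item Let $u^{(0)}$ be the mean of $\lceil(\theta_0\delta)^{-2}\rceil$ labels, clipped to $[-B,B]$.
\item For $m=1,\dots,g$, compute the projectors of Definition~\ref{def:frame} for $u^{(m-1)}$ and $\tau_m$.
Obtain $u^{(m)}$ from Proposition~\ref{prop:estimate} with $R_m$, $\theta_m$ and fresh samples.
\item For $m=0,\dots,g$, set $w^{(m)}_\alpha=\sqrt{\nu_\alpha}\,u^{(m)}_\alpha$.
Compute the projectors of Definition~\ref{def:frame} for $w^{(m)}$ and $\tau_*$, and set $\hat c^{(m)}=\Delta_{[d]}w^{(m)}$.
\item Return $\hat f=\sum_m\sum_{|\alpha|=m}\hat c^{(m)}_\alpha\pi_\alpha/\sqrt{\nu_\alpha}$.
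\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the theorem with failure probability $(2g+2)\delta$, which suffices after rescaling $\delta$.

\emph{Induction over the degree.}
Outside a set of tilts of probability $(g+1)\delta$, we have $b(a)^2\le1/\delta$ and the conclusion of Theorem~\ref{thm:structure} holds for all $m=1,\dots,g$.
Fix such a tilt. We claim that, except with probability $(g+1)\delta$,
\begin{equation}\label{eq:induction}
 \|u^{(m)}\|\le B,\qquad\|\gamma^{(m)}-u^{(m)}\|_{(R_m)}\le\theta_m\qquad(m=0,\dots,g).
\end{equation}
For $m=0$ this follows from Chebyshev's inequality and $|\gamma^{(0)}|\le B$.
If it holds for $m-1$, then $u^{(m-1)}$ is accurate at $a$.
Theorem~\ref{thm:structure} covers all accurate tensors, so the dependence of $u^{(m-1)}$ on $a$ and on earlier samples is harmless.
That theorem and Proposition~\ref{prop:estimate}, the latter run with accuracy $\theta_m/2$, each contribute an error of at most $\theta_m/2$.
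This proves~\eqref{eq:induction}.

\emph{The error.}
Let $c^{(m)}_\alpha=\sqrt{\nu_\alpha}\gamma^{(m)}_\alpha$ be the orthonormal coefficients of $f$.
Multiplication by $\sqrt{\nu_\alpha}$ is bounded on $\cH_m$.
It is a tensor product of diagonal matrices and therefore preserves ranks.
Thus $\|w^{(m)}\|\le CB$ and $\|c^{(m)}-w^{(m)}\|_{(R_g)}\le C\theta_g$.

We drop the index $m$ for a moment.
For $v\in\cH_m$ of rank at most $(g+1)r$, equations~\eqref{eq:telescope}, \eqref{eq:discard} and~\eqref{eq:count} give
\[
 |\langle w-\hat c,v\rangle|\le\sum_{J\ne[d]}|\langle\Delta_Jw_J,v_JE_J\rangle|\le C\tau_*\sqrt r\sum_J\|w_J\|\|v_J\|\le C\theta_gB\|v\| .
\]
The tensor $\hat c$ is an orthogonal projection of $w$.
By~\eqref{eq:nested} its rank is at most $1+\tau_*^{-2}\le R_g$.
Hence
\[
 |\langle c-\hat c,\hat c\rangle|=|\langle c-w,\hat c\rangle|\le C\theta_g\|\hat c\| .
\]
We now sum over $m$.
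With $\vartheta=C\theta_gB$ we obtain $\|\hat f\|_a\le CB$ and
\[
 |\langle f-\hat f,v\rangle_a|\le\vartheta\|v\|_a\qquad\text{for all }v\in\cP_{g,r}\cup\{\hat f\}.
\]
For $v\in\cP_{g,r}$ it follows that
\begin{align*}
 \|f-\hat f\|_a^2-\|f-v\|_a^2&=2\langle f-\hat f,v-\hat f\rangle_a-\|v-\hat f\|_a^2\\
 &\le2\vartheta\big(\|v-\hat f\|_a+2\|\hat f\|_a\big)-\|v-\hat f\|_a^2\\
 &\le\vartheta^2+4\vartheta\|\hat f\|_a\le C\theta_g/\delta .
\end{align*}
This is at most $\varepsilon$ if $C_1$ is large enough.

\emph{The ranks.}
The rank of $\hat f$ is at most $(g+1)(1+\tau_*^{-2})\le\hat r$.
For $k<d$, the set $\{1,\dots,k\}$ is a disjoint union of at most $\Lambda$ nodes $I$.
The columns of the corresponding unfolding of $\hat c^{(m)}$ lie in $\bigotimes_I\ran P_I$.
Each factor has a homogeneous basis in which only $e_0$ has degree zero.
At most $(1+\Lambda\hat r)^g$ products of these basis vectors have degree at most $g$.
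This bounds the TT ranks of each $\hat c^{(m)}$ and gives the stated block sizes.

\emph{The cost.}
Let $\Theta=r\Lambda/(\sigma\varepsilon\delta)$ and $\Theta_m=\max\{\Theta,R_m,1/\theta_m\}$.
The choice of parameters gives $\Theta_g\le C\Theta^2$ and $\Theta_{m-1}\le C\Theta_m^{c}$ with an absolute constant $c$.
Hence all $R_m$, $1/\theta_m$ and $1/\tau_m$ are at most $C\Theta^{2^{O(g)}}$.
Proposition~\ref{prop:estimate} now gives the stated $M$.

All tensors are stored in the hierarchical format~\cite{HK}.
By~\eqref{eq:nested} each $\varphi_j$ has rank at most $K$.
So $u^{(m)}$ is a sum of at most $2d^2K^3$ tensors of rank at most $K$.
Each projector is obtained from a Gram matrix of size at most $K^2\times K^2$ in the bases already computed.
The entries of these matrices and the values $\psi_{kj}(x)$ are contractions along the tree.
Their cost is polynomial in $d$ and $K$, with an absolute exponent.
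\end{proof}

\section{Lower Bounds}\label{sec:lower}

Two elementary observations put Theorem~\ref{thm:main} into context.

\subsection{The number of samples}

\begin{proposition}
For $r\ge2$, $\delta<1/6$ and $\varepsilon$ smaller than a constant depending on $\mu$, the guarantee of Theorem~\ref{thm:main} requires more than $d/2$ samples.
\end{proposition}

\begin{proof}
Let $\bar x$ be the mean of $x$, averaged also over $a$.
Take $y=f(x)=w\cdot(x-\bar x)$, with $w$ uniform on a sphere whose radius $c=c(\mu)$ is small enough for~\eqref{eq:normal}.
Then $f\in\cP_{1,2}$.
Given at most $d/2$ samples, let $w^\perp$ be the component of $w$ orthogonal to all observed vectors $x-\bar x$.
Since $\E\|w^\perp\|^2\ge c^2/2$, we have $\|w^\perp\|\ge c/2$ with probability at least $1/3$.
The vectors $w$ and $w-2w^\perp$ produce the same data and are equally likely.
On this event the two functions have at least a constant distance in $L^2(\mu_a)$, so any output fails for one of them.
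\end{proof}

\subsection{The role of the tilt}

In the problem of \emph{sparse parity with noise}, one observes uniform $s\in\{\pm1\}^d$ with the label $\prod_{k\in S}s_k$, flipped with probability $1/4$.
The task is to find the unknown set $S$ of size $g$.
The known algorithms need time $d^{\Omega(g)}$, see~\cite{Val}.

\begin{proposition}
Let $\mu$ be symmetric with no atom at zero.
Suppose that an algorithm achieves the guarantee of Theorem~\ref{thm:main} for $a=0$, $r=1$, $\delta=1/3$ and a sufficiently small $\varepsilon=\varepsilon(\mu,g)$.
Suppose that it returns a tensor train of degree at most $g$ in time $t$.
Then sparse parity with noise can be solved with probability $2/3$ in time $C(td)^{O(1)}$, given samples from $\mu$.
\end{proposition}

\begin{proof}
Draw independent $x_k'\sim\mu$ and set $x_k=s_k|x'_k|$.
Then $x\sim\mu^{\otimes d}$ and $f(x)=\frac12\prod_{k\in S}\operatorname{sign}x_k$.
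An orthonormal coefficient of $f$ vanishes unless $\alpha_k$ is odd for all $k\in S$.
So the only nonzero coefficient of degree at most $g$ belongs to the indicator $\alpha^S$ of $S$.
Its value $c>0$ depends only on $\mu$ and $g$.
The tensor $c\,e_{\alpha^S}$ has rank one.
Hence the guarantee says that the output coefficients satisfy $\|\hat c-c\,e_{\alpha^S}\|^2\le\varepsilon$.
For $\varepsilon=c^2/16$, the slice $\alpha_k=1$ of $\hat c$ has norm at least $3c/4$ if $k\in S$ and at most $c/4$ otherwise.
These norms can be computed from the tensor train in polynomial time.
\end{proof}

\section{Conclusion}

For fixed degree and a randomly tilted product measure, one can compete with the best block-sparse tensor train approximation of any normalized square integrable function, in polynomial time and from almost linearly many samples.
The separation into homogeneous components was introduced in~\cite{GST} to reduce the ansatz space.
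Here it also supplies an order in which the approximation can be computed without non-convex optimization.

The result has limits.
The error is additive and refers to $\mu_a$, which in high dimensions is far from $\mu^{\otimes d}$.
We obtain neither exact recovery nor a comparable bound in the untilted norm.
The output has larger ranks than the competitor, and the exponent $2^{O(g)}$ makes our parameter choices impractical.
It remains open whether this exponent can be made polynomial in $g$, and whether ALS admits a similar guarantee when it is enriched by the tensors $G_k^\T\varphi_j$.

\begin{thebibliography}{99}
\bibitem{APVZ} A.~Andoni, R.~Panigrahy, G.~Valiant, L.~Zhang. Learning sparse polynomial functions. SODA, 2014.
\bibitem{BGP} M.~Bachmayr, M.~G\"otte, M.~Pfeffer. Particle number conservation and block structures in matrix product states. Calcolo 59, 2022.
\bibitem{BBK} A.~Bakshi et al. Learning the closest product state. STOC, 2025.
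\bibitem{Bur} D.~L.~Burkholder. Sharp inequalities for martingales and stochastic integrals. Ast\'erisque 157--158, 1988.
\bibitem{PC} C.~Cedillo Vayson de Pradenne, J.~Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.
\bibitem{CM} S.~Chen, R.~Meka. Learning polynomials of few relevant dimensions. arXiv:2004.13748.
\bibitem{CMM} E.~Cornacchia, D.~Mikulincer, E.~Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
\bibitem{EST} M.~Eigel, R.~Schneider, P.~Trunschke. Convergence bounds for empirical nonlinear least-squares. arXiv:2001.00639.
\bibitem{GST} M.~G\"otte, R.~Schneider, P.~Trunschke. A block-sparse tensor train format for sample-efficient high-dimensional polynomial regression. arXiv:2104.14255.
\bibitem{Gra} L.~Grasedyck. Hierarchical singular value decomposition of tensors. SIAM J. Matrix Anal. Appl. 31, 2010.
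\bibitem{Hac} W.~Hackbusch. A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I. Computing 62, 1999.
\bibitem{HK} W.~Hackbusch, S.~K\"uhn. A new scheme for the tensor representation. J. Fourier Anal. Appl. 15, 2009.
\bibitem{HS} D.~Hsu, S.~Sabato. Loss minimization and parameter estimation with heavy tails. J. Mach. Learn. Res. 17, 2016.
\bibitem{KST} A.~T.~Kalai, A.~Samorodnitsky, S.-H.~Teng. Learning and smoothed analysis. FOCS, 2009.
\bibitem{KT} A.~T.~Kalai, S.-H.~Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.
\bibitem{MN} B.~Michel, A.~Nouy. Learning with tree tensor networks: complexity estimates and model selection. arXiv:2007.01165.
\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
\bibitem{SPV} S.~Singh, R.~N.~C.~Pfeifer, G.~Vidal. Tensor network decompositions in the presence of a global symmetry. Phys. Rev. A 82, 2010.
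\bibitem{Tro} J.~A.~Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
\bibitem{Tru} P.~Trunschke. Convergence bounds for nonlinear least squares and applications to tensor recovery. arXiv:2108.05237.
\bibitem{TNE} P.~Trunschke, A.~Nouy, M.~Eigel. Weighted sparsity and sparse tensor networks for least squares approximation. arXiv:2310.08942.
\bibitem{UV} A.~Uschmajew, B.~Vandereycken. The geometry of algorithms using hierarchical tensors. Linear Algebra Appl. 439, 2013.
\bibitem{Val} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM 62, 2015.
\end{thebibliography}

\end{document}
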